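# The Capacity of a True Point in GAN Training with Kernel Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode collapse occurs when a Generative Adversarial Network (GAN) assigns too many samples to one part of the data. The Isolated Points Model of Becker, Pandit, Rangan and Fletcher explains it through stable clusters of generated points around a single true point. We ask how large such a cluster can be. For an RBF discriminator in dimension $d$, and a true point with the mass of $Z$ generated points, the answer is within one of $eZ$ when $Z\le d/e$, and is $Z+\Theta(d)$ for larger $Z$. Every stable cluster has diameter at most two kernel widths. Every overfull stable cluster of $2$ to $d+1$ points is a regular simplex. When true and generated points have equal mass, a true point holds at most three generated points in every dimension $d\ge2$, and three is attained. These results correct the earlier claim that a true point can trap an arbitrarily large excess mass.

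## 1 Introduction

A GAN trains a generator against a discriminator, and the joint updates can settle at a distribution that covers only part of the data. Becker et al. [1] introduced a tractable model of this failure. Both distributions are discrete, the discriminator is kernel-based, and distinct true points are too far apart to interact.

In that model, a group of generated points that outweighs a true point cannot rest exactly on it. The group may still come to rest nearby, which [1] calls *approximate mode collapse*. The damage depends on how many points can be trapped. We call this number the *capacity* of the true point, and we study it for the radial basis function (RBF) kernel.

**Main Contributions**

1. *Limits of mode collapse:* For arbitrary point masses, a stable cluster of two or more points has at most a universal multiple of the true mass. Its excess mass is at most that of $5d+6$ of its heaviest points (Theorem 1).
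2. *Sharp bounds:* For $N\ge2$ equal generated masses, a stable cluster has diameter at most two kernel widths, and $N\le Z\,e^{1+1/\min\{N,d+1\}}$ (Theorem 2).
3. *Classification:* For $N\le d+1$, the only stable overfull clusters are regular simplices. We find their exact threshold (Theorem 3).
4. *Capacity:* The capacity grows like $eZ$ until the simplex fills the space. Afterwards the excess remains of order $d$ (Corollary 1).

**Prior work.** The closest result is [1, Theorem 2]. It asserts that a stable cluster exists whenever $1<N\le N_{\max}(d)$, with no condition on the masses. Its proof takes $N_{\max}$ to be the size of a spherical code, which can be exponential in $d$. Theorem 2 below shows that the assertion fails already for $N=2$. The existence argument in [1] excludes the escape of *all* generated points to infinity, but a minimizing sequence can lose only some of them. Approximate mode collapse does occur, and Theorem 3 supplies a proof.

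The follow-up [2] computes convergence rates when all generated points sit at the true point. Our linearization follows [1, 2]. The stabilizing effect of a fast discriminator is known in general games [3]. Logarajah, Knoblauch and Sharrock [4] prove that overparameterization removes poor local minima of the Gaussian maximum mean discrepancy (MMD) on the line when the weights are trainable. Here the weights are fixed and the dimension is arbitrary.

Our question is an analogue of the ionization problem for atoms. There, Lieb proved $N<2Z+1$ [5], and bounded excess charge is proved in [6] for Hartree–Fock theory and in the preprint [7] for the full Hamiltonian. From that subject we borrow the idea of testing the outermost particle. Certificates verified by counting zeros appear in [4, 8]. Stress matrices come from rigidity theory [9], and perturbation into an unused dimension is used for spherical energies in [10]. Diameter, variance and simplices are linked for power-law interactions in [11].

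## 2 Isolated Points Model

**Local dynamics.** One isolated region contains a true point $x_0\in\mathbb R^d$ of mass $p>0$, and generated points $\tilde x_1,\dots,\tilde x_N$ of fixed masses $q_j>0$. Let
$$K(x,x')=e^{-\|x-x'\|^2/(2\sigma^2)},$$
with reproducing kernel Hilbert space $\mathcal H$. The discriminator $f\in\mathcal H$ and the generated points are updated simultaneously:
$$
f^+=f+\eta_d\Big(pK(\cdot,x_0)-\sum_jq_jK(\cdot,\tilde x_j)-\lambda f\Big),\qquad
\tilde x_j^+=\tilde x_j+\eta_gq_j\nabla f(\tilde x_j). \tag{1}
$$
Here $\lambda,\eta_d,\eta_g>0$, and we put $\mu=\eta_g/\eta_d$. As in the RBF analysis of [1], the points range over $\mathbb R^d$. Appendix F treats true points at a large finite separation.

**Stability.** An equilibrium is *stable* if it is Lyapunov stable in $\mathcal H\times\mathbb R^{Nd}$.

**Capacity.** When all $q_j$ equal $q$, put $Z=p/q$. The capacity $C(Z,d)$ is the largest $N$ for which (1) has a stable equilibrium for some $\lambda,\eta_d,\eta_g$. A single point can always be held. A cluster is *overfull* if $N>Z$.

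## 3 Limits of Approximate Mode Collapse

The results of this section hold for every choice of regularization and step sizes.

**Theorem 1.** *Let $N\ge2$, $Q=\sum_jq_j$ and $q_{\max}=\max_jq_j$. At every stable equilibrium of (1):*

*(a) $\|\tilde x_j-x_0\|\le\sqrt3\,\sigma$ for all $j$;*

*(b) $Q\le e^{5/2}p$;*

*(c) $Q\le p+(5d+6)\,q_{\max}$.*

Part (b) rules out an arbitrarily large mass ratio. Part (c) shows that approximate mode collapse is an effect of having finitely many generated points. Suppose $N_g$ points of mass $1/N_g$ are distributed among $N_r$ isolated regions. At a stable equilibrium, the total misallocated mass is then at most $(5d+6)N_r/N_g$.

For equal masses we obtain sharp constants.

**Theorem 2.** *Let $N\ge2$ and $q_j=q$ for all $j$. At every stable equilibrium of (1):*

*(a) $\|\tilde x_j-\tilde x_k\|\le2\sigma$ for all $j,k$;*

*(b) $N\le Z\exp\big(1+1/\min\{N,d+1\}\big)$.*

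The proof of (a) moves only the two most distant generated points, along the line joining them. If they are more than $2\sigma$ apart, an explicit motion lowers the MMD wherever the other points lie.

## 4 Stable Clusters and Capacity

Define the increasing sequence
$$Z_N=Ne^{-1-1/N}.$$
It satisfies $(N-1)/e<Z_N<N/e$.

**Theorem 3.** *Let $q_j=q$ for all $j$, and $2\le N\le d+1$.*

*(a) If $Z\ge N$, every stable equilibrium has all generated points at $x_0$.*

*(b) If $Z<N$, a stable equilibrium can exist only if $Z\ge Z_N$. It must be a regular simplex centered at $x_0$, with squared edge length*
$$\frac{4N\sigma^2}{N+1}\log\frac NZ.$$

*(c) If $Z_N<Z<N$ and $\mu Nq^2<\lambda^2\sigma^2$, this simplex is a stable equilibrium for all sufficiently small $\eta_d$, with $\mu$ fixed.*

*(d) If $N=d+1$ in (c), stability persists when $k$ generated points are added at $x_0$ and $Z$ is increased by $k$, provided $\mu(N+k)q^2<\lambda^2\sigma^2$.*

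As $Z\downarrow Z_N$, the edge length tends to $2\sigma$. Both parts of Theorem 2 are therefore sharp for every $N\le d+1$.

**Corollary 1.**

*(a) If $2\le N\le d$ and $Z_N<Z<Z_{N+1}$, then $C(Z,d)=N$.*

*(b) If $Z\le d/e$, then $|C(Z,d)-eZ|<1$.*

*(c) If $Z\ge d/e$, then $(1-1/e)d-1\le C(Z,d)-Z\le5d+6$.*

*(d) $C(1,d)=3$ for all $d\ge2$.*

**Mode coverage.** Take $N_g=N_r$ with uniform masses, as in [1, Corollary 1], and let $d\ge2$. If every generated point lies in an isolated region, a stable equilibrium occupies at least $\lceil N_r/3\rceil$ regions. This number is attained.

## 5 Role of the Kernel Width

The width sets the size of a cluster but does not affect the capacity. It also enters the condition in Theorem 3(c), and some condition of that kind is necessary.

**Proposition 1.** *Fix the masses and an equilibrium configuration, measured in units of $\sigma$, whose points are not all at $x_0$. It is unstable whenever $\mu/(\lambda\sigma)^2$ is sufficiently large.*

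Thus a narrow kernel isolates the true points, but at fixed $\lambda$ and $\mu$ it eventually destabilizes any given nontrivial cluster.

## 6 Numerical Examples

The following values come from the formulas in Theorem 3.

| $N$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Threshold $Z_N$ | 0.446 | 0.791 | 1.146 | 1.506 |
| Simplex edge at $Z=1$ | $1.36\sigma$ | $1.82\sigma$ | $2.11\sigma$ | $2.32\sigma$ |

At $Z=1$, the pair and the triangle can be stable. The tetrahedron is an equilibrium, but it exceeds the diameter bound. For heavier true points, $C(2,d)=6$ when $d\ge6$, and $C(10,d)=28$ when $d\ge28$.

## 7 Conclusion

In high dimension, a true point can hold about $e$ times its share of generated points. In any dimension, it holds only $O(d)$ points more than its share.

Two constants remain open: the coefficient of $d$ in Corollary 1(c), and the best ratio for unequal masses, which lies between $e^{3/2}$ and $e^{5/2}$. Our results concern equilibria, and do not bound the mass held by periodic or chaotic trajectories.

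# Appendix

## A Local Stability Results

Put $y_j=(\tilde x_j-x_0)/\sigma$. This normalizes $x_0=0$ and $\sigma=1$, and replaces $\mu$ by $\mu/\sigma^2$. For $Y=(y_1,\dots,y_N)$, define
$$w=pK(\cdot,0)-\sum_jq_jK(\cdot,y_j),\qquad J(Y)=\tfrac12\|w\|_{\mathcal H}^2.$$
This is the restricted MMD of [1]. Since $\nabla_jJ=-q_j\nabla w(y_j)$, the equilibria of (1) are the pairs $(w/\lambda,Y)$ with $\nabla J(Y)=0$.

Write $H=\nabla^2J(Y)$ and $H(v)=v^\top Hv$. Call $Y$ *admissible* if $\nabla J(Y)=0$ and $H\succeq0$.

**Lemma 1.** *(a) Every stable equilibrium is admissible.*

*(b) Suppose $Y$ is admissible and $\ker H$ consists of the infinitesimal rotations $v_j=Ay_j$, $A^\top=-A$. If $\mu\sum_jq_j^2<\lambda^2$, the equilibrium is stable for sufficiently small $\eta_d$.*

*Proof.* Set
$$Bv=\sum_jq_j\,v_j\cdot\nabla_{y_j}K(\cdot,y_j),\qquad W=\operatorname{diag}\big(q_j\nabla^2w(y_j)\big).$$
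Then $H=B^*B-W$ and $\|B\|^2\le\sum_jq_j^2$. The update map is smooth. Its derivative is $I+\eta_d\mathcal A$, where
$$\mathcal A(g,v)=\big(-\lambda g-Bv,\ \mu B^*g+\tfrac\mu\lambda Wv\big).$$
The finite-dimensional space $\operatorname{ran}B\times\mathbb R^{Nd}$ is invariant, and $\mathcal A=-\lambda I$ on its orthogonal complement. Eliminating $g$ shows that $s\ne-\lambda$ is an eigenvalue exactly when the following matrix is singular:
$$
T(s)=sI-\frac\mu\lambda W+\frac{\mu B^*B}{s+\lambda}
=sI+\frac\mu\lambda H-\frac{\mu sB^*B}{\lambda(s+\lambda)}. \tag{2}
$$

(a) We have $T(s)\succ0$ for large real $s$. If $T(s_0)$ has a negative eigenvalue for some $s_0\ge0$, then $\mathcal A$ therefore has a positive eigenvalue. A fixed point of a $C^2$ map on a Banach space is unstable when its derivative has spectral radius above one [12, Theorem 5.1.5]. Take $s_0=0$.

(b) Let $\operatorname{Re}s\ge0$, $s\ne0$ and $v\ne0$. By (2),
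$$\operatorname{Re}\big(v^*T(s)v/s\big)\ge(1-\mu\|B\|^2/\lambda^2)\|v\|^2>0.$$
So all nonzero eigenvalues have negative real part.

The kernel of $\mathcal A$ is $\{(-Bu/\lambda,u):u\in\ker H\}$. If $\mathcal A(g,v)$ equals such a vector, eliminating $g$ gives
$$u=\mu B^*Bu/\lambda^2-\mu Hv/\lambda.$$
Pairing with $u$ forces $u=0$. Hence zero has no nontrivial Jordan block. For small $\eta_d$, the derivative is thus a contraction, in an equivalent norm, on an invariant complement of $\ker\mathcal A$.

The rotated equilibria form a manifold with tangent space $\ker\mathcal A$. Write it locally as a graph over that space and subtract the graph. In the resulting coordinates $(\xi,\zeta)$, every point $(\xi,0)$ is fixed. Near the origin, the mean value theorem gives
$$\|\zeta^+\|\le\theta\|\zeta\|,\qquad\|\xi^+-\xi\|\le\|\zeta\|$$
for some $\theta<1$. Summing the geometric series proves stability. ∎

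## B Restricted MMD Distance

Define
$$r_j=\|y_j\|^2,\qquad t_{jk}=y_j\cdot y_k,\qquad c_j=q_je^{-r_j/2},$$
$$S=\sum_jc_j,\qquad\alpha=S-p,\qquad M=\sum_jc_jy_jy_j^\top.$$
Let $U$ be the span of the $y_j$, and let $n=\dim U$. Up to a constant, $J=-pS+\sum_{j<k}c_jc_ke^{t_{jk}}$. The critical point equations are
$$p\,y_j=\sum_kc_ke^{t_{jk}}(y_j-y_k). \tag{3}$$
Multiplying by $c_j$ and summing gives
$$\sum_jc_jy_j=0. \tag{4}$$
In particular, $n\le\min\{N-1,d\}$. The Hessian is
$$
\begin{aligned}
H(v)={}&p\sum_jc_j\big[\|v_j\|^2-(y_j\cdot v_j)^2\big]\\
&+\sum_{j<k}c_jc_ke^{t_{jk}}\big[((y_j-y_k)\cdot(v_j-v_k))^2-\|v_j-v_k\|^2\big].
\end{aligned} \tag{5}
$$

If $n=0$, then $H(v)=(p-Q)\sum_jq_j\|v_j\|^2+\|\sum_jq_jv_j\|^2$. For $N\ge2$, admissibility forces $Q\le p$, and Theorems 1 and 2 hold. **From now on we assume $n\ge1$.**

Let $m>0$ be the least eigenvalue of $M$ on $U$, and put
$$h(v)=\sum_jc_j\big(v_j-(y_j\cdot v_j)y_j\big).$$

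**Lemma 2.** *At a critical point, $p\ge Se^{-m/S}$, and $M\succ\alpha I$ on $U$. If $Y$ is admissible, then also $m\le S$ and $H(v)\ge\|h(v)\|^2$ for all $v\in U^N$.*

*Proof.* Let $\nu$ be a unit eigenvector for $m$, and put $z_j=\nu\cdot y_j$. Pair (3) with $c_jz_j\nu$ and sum:
$$pm=\sum_{j,k}\omega_{jk}e^{t_{jk}},\qquad\omega_{jk}=\tfrac12c_jc_k(z_j-z_k)^2.$$
By (4), $\sum\omega_{jk}=Sm$ and $\sum\omega_{jk}t_{jk}=-\|M\nu\|^2=-m^2$. Jensen's inequality gives $p\ge Se^{-m/S}>S-m$.

For any $z\in\mathbb R^d$, formula (5) gives
$$H(v_1+z,\dots,v_N+z)=H(v)+2p\,z\cdot h(v)+p\,z^\top(SI-M)z.$$
This is nonnegative if $Y$ is admissible. Taking $v=0$ gives $m\le S$. For the last claim, take $z=-h(v)/p\in U$ and use $SI-M\preceq pI$ on $U$. ∎

We next consider the radial motion of one point. Define
$$F_r(t)=\int_0^1e^{st}(r-st)\,ds,\qquad G_r(t)=\int_0^1e^{st}\big(1-r(1-s)\big)\,ds.$$
Integration gives
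$$t^2F_r(t)=te^t(1+r-t)-(1+r)t,\qquad t^2G_r(t)=r+(r-1)t-e^t(r-t).$$

**Lemma 3.** *Let $Y$ be admissible. Fix $j$, and write $r=r_j$ and $t_k=t_{jk}$. Then*
$$\sum_{k\ne j}c_kt_k^2G_r(t_k)=r(\alpha-c_jr),\qquad
\sum_{k\ne j}c_kt_k^2F_r(t_k)\le c_jr^2(3-r). \tag{6}$$

*Proof.* Pairing (3) and (4) with $y_j$ gives
$$pr=\sum_kc_ke^{t_k}(r-t_k),\qquad\sum_kc_kt_k=0.$$
Thus $\sum_kc_kt_k^2G_r(t_k)=\alpha r$. The term $k=j$ equals $c_jr^2$, which proves the identity.

Take $v_j=y_j$ and $v_k=0$ for $k\ne j$. Substituting the same two relations in (5) gives
$$
H(v)=-c_j\sum_{k\ne j}c_kt_ke^{t_k}(1+r-t_k)
=c_j^2r(1+r)-c_j\sum_{k\ne j}c_kt_k^2F_r(t_k). \tag{7}
$$
Lemma 2 gives $H(v)\ge c_j^2r(1-r)^2$, and the inequality follows. ∎

## C Proof of Theorem 1 and Proposition 1

**Lemma 4.** *Let $r>0$.*

*(a) If $t\le r$, then $F_r(t)\ge0$ and $F_r(t)\ge\frac r2G_r(t)$.*

*(b) If $t^2\le3r\le9$, then $F_r(t)+G_r(t)\ge\frac34$.*

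*Proof.* (a) The integrand of $F_r$ is nonnegative. Also,
$$F_r(t)-\tfrac r2G_r(t)=\int_0^1e^{st}\Big(\frac r2-st+\frac{r^2}2(1-s)\Big)ds.$$
This is positive for $t\le0$. For $t>0$ it increases with $r$, so it suffices to check $r=t$. There $F_t(t)\ge t/2$ and $G_t(t)=1$.

(b) Integration by parts gives
$$\int_0^1e^{st}(1-st)\,ds=1-t^2\int_0^1s(1-s)e^{st}ds.$$
Since $F_r(t)+G_r(t)=\int_0^1e^{st}(1-st+sr)\,ds$ and $r\ge t^2/3$, we obtain
$$F_r(t)+G_r(t)\ge1+t^2\int_0^1s\big(s-\tfrac23\big)e^{st}ds.$$
For $t\ge0$, the integral is at least $e^{2t/3}\int_0^1s(s-\frac23)\,ds=0$. For $-3\le t<0$, we have $t^2se^{st}\le3/e$. The right side is then at least
$$1-\frac3e\int_0^{2/3}\big(\tfrac23-s\big)ds=1-\frac2{3e}>\frac34.\qquad∎$$

**Proof of Theorem 1.** By Lemma 1, $Y$ is admissible. Let $y_1$ be an outermost point, so that $t_{1k}\le r_1$ for all $k$. Lemma 4(a) and (6) give $r_1\le3$, which is part (a). Hence $S\ge e^{-3/2}Q$. Lemma 2 gives $p\ge S/e$, and part (b) follows.

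For part (c), Lemma 4(a) and (6) also give
$$\tfrac12r_1^2(\alpha-c_1r_1)\le c_1r_1^2(3-r_1).$$
So $\alpha\le c_1(6-r_1)$. The function $e^{-r/2}(6-r)$ decreases on $[0,3]$, and therefore
$$\alpha\le q_{\max}\,e^{-r/2}(6-r)\qquad(0\le r\le r_1). \tag{8}$$

Now fix any $j$ with $r=r_j>0$, and put $m_j=y_j^\top My_j/r$. We have $t_{jk}^2\le3r$. Adding the relations (6) and using Lemma 4(b) gives
$$m_j=c_jr+\frac1r\sum_{k\ne j}c_kt_{jk}^2\le\frac43\alpha+\frac13c_jr(11-4r).$$
By (8),
$$e^{r/2}m_j\le q_{\max}\Big[\tfrac43(6-r)+\tfrac13\max\{r(11-4r),0\}\Big]\le10\,q_{\max}.$$

Let $\ell_j=c_jy_j^\top M^{-1}y_j$, with the inverse taken on $U$. Then $\sum_j\ell_j=n$. The Cauchy–Schwarz inequality gives $c_jr_j\le m_j\ell_j$, so $q_jr_j\le10\,q_{\max}\ell_j$. Consequently,
$$Q-p=\sum_jq_j(1-e^{-r_j/2})+\alpha\le\tfrac12\sum_jq_jr_j+6q_{\max}\le(5n+6)q_{\max}.\qquad∎$$

**Proof of Proposition 1.** Identity (7) holds at every critical point. Apply it to an outermost point $j$, and let $v$ be the corresponding radial motion. Lemma 4(a) gives
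$$v^\top Wv=\|Bv\|^2-H(v)\ge q_j^2r_j\big(1-(1+r_j)e^{-r_j}\big)>0.$$
By (2),
$$v^\top T(\sqrt\mu)\,v\le\sqrt\mu\,(\|v\|^2+\|Bv\|^2)-\tfrac\mu\lambda v^\top Wv.$$
This is negative when $\sqrt\mu/\lambda$ is large. The proof of Lemma 1(a) then applies with $s_0=\sqrt\mu$. ∎

## D Proof of Theorem 2

Admissibility is unchanged when all masses are scaled together, so take $q=1$ and $p=Z$.

### The diameter bound

Suppose $Y$ is a critical point with diameter $L=\|y_1-y_2\|>2$. We construct a direction in which $H$ is negative.

*Reduction to a line.* Put $\nu=(y_1-y_2)/L$, and assign to each point $y$ the coordinates
$$\zeta=\nu\cdot(y-y_2),\qquad\delta=L-\zeta.$$
Every generated point has $\zeta_k\in[0,L]$. By (4), the true point has coordinate $\zeta=b\in(0,L)$. Put $a=L-b$.

Note that $K(y_1,y)=K(y_2,y)E(\zeta)$, where $E(\zeta)=e^{L\zeta-L^2/2}$. For a function $\psi$ of $\zeta$, write
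$$\langle\psi\rangle=ZK(y_2,0)\,\psi(b)-\sum_{k\ge3}K(y_2,y_k)\,\psi(\zeta_k).$$
The $\nu$-components of (3) for $j=1,2$ say that
$$\langle\delta E\rangle=\langle\zeta\rangle=\varphi,\qquad\varphi:=Le^{-L^2/2}. \tag{9}$$

Let $\kappa=L-1/L$. Take $v=(\beta_1\nu,\beta_2\nu,0,\dots,0)$. By (5),
$$H(v)=\beta_1^2\langle(1-\delta^2)E\rangle+\beta_2^2\langle1-\zeta^2\rangle+\kappa\varphi(\beta_1-\beta_2)^2.$$
Put $P(u)=1+\kappa u-u^2=(L-u)(u+1/L)$. For a constant $D$, define
$$\Psi(\zeta)=\beta_1^2P(\delta)E(\zeta)+\beta_2^2P(\zeta)-D\big(\delta E(\zeta)+\zeta\big).$$
Then (9) gives
$$H(v)=\langle\Psi\rangle+2\varphi(D-\kappa\beta_1\beta_2). \tag{10}$$
We will arrange three properties: $\Psi(b)=0$, $\Psi\ge0$ on $[0,L]$, and $D<\kappa\beta_1\beta_2$. The first two give $\langle\Psi\rangle\le0$, so together they make (10) negative.

*Choice of constants.* With $\rho=E(b)$ and $s=\sqrt{ab}$, choose $\beta_1,\beta_2>0$ and $D$ by
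$$\beta_1^2=\frac{1+b^2}\rho+La^2b,\qquad\beta_2^2=\rho(1+a^2)+Lab^2,$$
$$D=L(1+s^2+s^4)+\frac{1-s^2}L.$$
The constant $D$ is symmetric in $a,b$. Expanding with $L=a+b$ shows that
$$LD=(1+b^2)(1+La)+La^2b(1+Lb). \tag{11}$$

*A double zero at $b$.* For $0<\zeta<L$,
$$\Psi(\zeta)=\zeta\,\Theta_{a,b}(\zeta)+\delta E(\zeta)\,\Theta_{b,a}(\delta),$$
where
$$\Theta_{a,b}(\zeta)=(1+b^2)\Big(L-\zeta+\frac1L\Big)e^{L(\zeta-b)}+Lab^2\,\frac{P(\zeta)}\zeta-D.$$
Equation (11) gives $\Theta_{a,b}(b)=0$. Also,
$$\Theta_{a,b}'(b)=(1+b^2)La-Lab^2(1+b^{-2})=0.$$
By symmetry, $\Theta_{b,a}$ and its derivative vanish at $a$. Hence $\Psi(b)=\Psi'(b)=0$.

*Nonnegativity.* Since $L>2$, we have $e^{L^2/2}>1+L^2$. By (11),
$$\Psi(L)=(1+b^2)(e^{La}-1-La)+La^2b\,(e^{L^2/2}-1-Lb)>0.$$
The same expression with $a,b$ exchanged equals $e^{L^2/2}\Psi(0)$, so $\Psi(0)>0$.

Now $\Psi=P_1e^{L\zeta}+P_2$, where $P_1,P_2$ are quadratics with negative leading coefficients. Thus $\Psi$ has a zero in each of $(-\infty,0)$ and $(L,\infty)$. Its third derivative is a nonzero quadratic times $e^{L\zeta}$. By Rolle's theorem, $\Psi$ has at most five real zeros, counted with multiplicity.

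At most three of these lie in $(0,L)$. Their number is even, because both endpoint values are positive. So the double zero at $b$ is the only one, and $\Psi\ge0$ on $[0,L]$.

*The inequality $D<\kappa\beta_1\beta_2$.* By the Cauchy–Schwarz inequality,
$$\beta_1\beta_2\ge\sqrt{(1+a^2)(1+b^2)}+Ls^3\ge L(1+s^3).$$
If $s\le1$, then $\kappa>\frac32$ and $D/L\le\frac54+\frac34s^2+s^4$. Hence
$$\kappa(1+s^3)-D/L>\tfrac14(1-s)(1+s-2s^2+4s^3)\ge0.$$
If $s>1$, then $L\ge2s$ gives $\kappa>\frac32s$, and $D/L\le1+s^2+s^4$. Hence
$$\kappa(1+s^3)-D/L>\tfrac12(s^2-1)^2+\tfrac32(s-1)>0.$$

Thus $H(v)<0$. Every admissible configuration has diameter at most $2$, which proves part (a).

### The mass bound

Let $\Gamma(y)=\sum_kK(y,y_k)$. The Hessian of $\log\Gamma$ is $\Sigma(y)-I$, where $\Sigma(y)$ is the covariance of the points $y_k$ under weights proportional to $K(y,y_k)$. A random variable confined to an interval of length $2$ has variance at most $1$. So part (a) makes $\log\Gamma$ concave. By (4), $\nabla\Gamma(0)=0$, and hence $S=\Gamma(0)=\max\Gamma$.

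Jung's theorem states that a set of diameter at most $2$ in $\mathbb R^n$ lies in a ball of squared radius $2n/(n+1)$. Let $z\in U$ be the center of such a ball. Then
$$S\ge\Gamma(z)\ge Ne^{-n/(n+1)}.$$
Using (4) again,
$$nm\le\operatorname{tr}M\le\sum_kc_k\|y_k-z\|^2\le\frac{2n}{n+1}S.$$
Lemma 2 now gives
$$Z\ge Se^{-m/S}\ge N\exp\Big(-1-\frac1{n+1}\Big). \tag{12}$$
It remains to identify $n$.

**Lemma 5.** *If $Y$ is admissible and $n\ge1$, then $n=\min\{N-1,d\}$. If $n=N-1$, there is $\tau>0$ such that $t_{jk}=-\tau$ for all $j\ne k$, and $p=Se^{-\tau}$.*

*Proof.* Put $\gamma=p/S$. Let $\Omega$ be the symmetric matrix with zero row sums and off-diagonal entries
$$\Omega_{jk}=c_jc_k(e^{t_{jk}}-\gamma).$$
Equations (3) and (4) give $\sum_k\Omega_{jk}y_k=0$. By (4), the constant vector is independent of the $n$ coordinate vectors of $Y$. So $\dim\ker\Omega\ge n+1$, and $\Omega=0$ if $n=N-1$.

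If $n<d$, take a unit vector $\nu\perp U$ and let $v_j=\xi_j\nu$, where $\sum_jc_j\xi_j=0$. Then
$$p\sum_jc_j\xi_j^2=\gamma\sum_{j<k}c_jc_k(\xi_j-\xi_k)^2,$$
so (5) reduces to $H(v)=\xi^\top\Omega\xi$. Since $\Omega$ annihilates constants, $\Omega\succeq0$.

In either case $\Omega_{jj}\ge0$. The identity $\sum_k\Omega_{jk}(t_{jk}-\log\gamma)=0$ reads
$$\Omega_{jj}(r_j-\log\gamma)+\sum_{k\ne j}c_jc_k(e^{t_{jk}}-\gamma)(t_{jk}-\log\gamma)=0. \tag{13}$$
Every term of the sum is nonnegative.

For an outermost point $y_1$, equations (3) and (4) give
$$pr_1=\sum_kc_ke^{t_{1k}}(r_1-t_{1k})\le e^{r_1}Sr_1.$$
Thus $r_1\ge\log\gamma$, and (13) forces $t_{1k}=\log\gamma$ for all $k\ne1$. By (4), $c_1r_1+(S-c_1)\log\gamma=0$, so $\tau=-\log\gamma>0$. Now (13) forces $t_{jk}=-\tau$ for all $j\ne k$.

The Gram matrix of $Y$ is therefore $\operatorname{diag}(r_j+\tau)-\tau\mathbf 1\mathbf 1^\top$, which has rank at least $N-1$. In particular, $n<d$ implies $n=N-1$. ∎

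Substituting $n+1=\min\{N,d+1\}$ in (12) proves part (b). ∎

## E Proof of Theorem 3 and Corollary 1

When computing $J$, we continue to take $q=1$.

**Parts (a) and (b).** The case $n=0$ requires $Z\ge N$, by Appendix B. Otherwise Lemma 5 gives $n=N-1$ and $t_{jk}=-\tau$. Put $u_j=r_j+\tau$, so that $\|y_j-y_k\|^2=u_j+u_k$.

Pairing (4) with $y_j$ gives $c_ju_j=\tau S$. Hence $u_je^{-u_j/2}$ does not depend on $j$. If $u_j\ne u_k$, then
$$2=\frac{u_j-u_k}{\log u_j-\log u_k}<\frac{u_j+u_k}2,$$
which contradicts Theorem 2(a).

So all $u_j$ equal some $u\in(0,2]$. The points form a centered regular simplex with squared edge $2u$, and
$$\tau=\frac uN,\qquad r_j=u-\frac uN,\qquad Z=Se^{-\tau}=N\exp\Big(-\frac{u(N+1)}{2N}\Big). \tag{14}$$
This gives $Z_N\le Z<N$ and the stated edge length.

**Part (c).** The simplex defined by (14) satisfies (3), and has $0<u<2$. For a perturbation $v$, put
$$V=\sum_jv_j,\qquad a_j=y_j\cdot v_j,\qquad b_j=y_j\cdot V,\qquad g_{jk}=y_j\cdot v_k+y_k\cdot v_j.$$
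Since $c_jc_ke^{t_{jk}}=e^{-u}$ for $j\ne k$, and $Zc_j=Ne^{-u}$, formula (5) becomes
$$e^uH(v)=\sum_{j<k}(a_j+a_k-g_{jk})^2-N\sum_ja_j^2+\|V\|^2.$$
Using $\sum_{k\ne j}g_{jk}=b_j-2a_j$, we obtain
$$e^uH(v)=\sum_{j<k}g_{jk}^2+\Big(\sum_ja_j\Big)^2+2\sum_j\Big(a_j-\frac{b_j}2\Big)^2+\Big(\|V\|^2-\frac12\sum_jb_j^2\Big).$$
The matrix $\sum_jy_jy_j^\top$ is $u$ times the projection onto $U$. So the last bracket is at least $(1-u/2)\|V\|^2$, and $H\succeq0$.

If $H(v)=0$, then $V$, all $a_j$ and all $g_{jk}$ vanish. The only linear relation among the $y_j$ is $\sum_jy_j=0$, so $y_j\mapsto v_j$ defines a linear map $A$ on $U$. It satisfies $y\cdot Ay'+y'\cdot Ay=0$ on $U$, and therefore extends to a skew-symmetric map of $\mathbb R^d$. Lemma 1(b) applies.

**Part (d).** The added points cancel the added true mass, and by (4) they feel no force. So the new configuration is critical. Let $z_1,\dots,z_k$ be the displacements of the added points. In terms of the quantities $H,h,M,\alpha$ of the simplex alone, formula (5) gives the new Hessian form as
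$$\big[H(v)-\|h(v)\|^2\big]+\Big\|h(v)+\sum_iz_i\Big\|^2+\sum_iz_i^\top(M-\alpha I)z_i.$$
Here $U=\mathbb R^d$. By Lemma 2, the first term is nonnegative and $M-\alpha I\succ0$. The form vanishes only if all $z_i=0$, $h(v)=0$ and $H(v)=0$. Its kernel therefore consists of infinitesimal rotations, and Lemma 1(b) applies. ∎

**Proof of Corollary 1.** A single point at $x_0$ has $H\succ0$, so $C\ge1$. The function $N\mapsto Ne^{-1-1/\min\{N,d+1\}}$ is increasing, and $Z_{N+1}<(N+1)/e<N$. Theorems 2(b) and 3(c) now give part (a).

Suppose $Z\le Z_{d+1}$, which includes the range $Z\le d/e$. A stable cluster with $N\ge2$ has $N\le d+1$ and $Z\ge Z_N>(N-1)/e$. So $C<eZ+1$. Let $N\ge1$ be the least integer with $Z\le Z_{N+1}$. Then $N$ points can be held, and $N>eZ-1$. This proves (b), and also the lower bound in (c) for $d/e\le Z\le Z_{d+1}$.

If $Z>Z_{d+1}$, choose an integer $k\ge0$ with
$$Z_{d+1}<Z-k\le Z_{d+1}+1<d+1.$$
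Theorem 3(d) gives
$$C\ge d+1+k\ge Z+d-Z_{d+1}>Z+(1-1/e)d-1.$$
The upper bound in (c) is Theorem 1(c).

Finally, $Z_3<1<3$, so three points can be held at $Z=1$ when $d\ge2$. By Theorem 2(b), four or more require $Z\ge4e^{-4/3}>1$. This proves (d). ∎

## F Approximate Isolated Points

The RBF kernel never vanishes, so exact isolation is an idealization. The upper bounds on cluster size survive without it.

**Proposition 2.** *Fix $d$, a radius $R$, and the numbers and masses of the true and generated points, with all generated masses equal to $q$. Suppose the true points are sufficiently far apart relative to $\sigma$. At any stable equilibrium of the full dynamics, let $N$ be the number of generated points within $R\sigma$ of a true point of mass $Zq$. If $N\ge2$, then*
$$N\le\min\big\{Ze^{1+1/\min\{N,d+1\}},\ Z+5d+6\big\}.$$

*Proof.* The proof of Lemma 1(a) applies unchanged to several true points. Suppose the claim fails along a sequence with separation tending to infinity. Pass to a subsequence on which the offending true point and $N$ are fixed, and place that point at the origin. We may also assume that each generated point either converges or escapes to infinity.

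The kernel and its derivatives vanish at infinity. Passing to the limit in the gradient and in the corresponding principal block of the Hessian shows that the convergent points form an admissible configuration for a single true point. It has $N'\ge N$ points.

The proofs of Theorems 1 and 2 use only admissibility, so $N'$ satisfies both bounds. By monotonicity, so does $N$. This is a contradiction. ∎
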